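# Complexity of Approximate Local Solutions in Continuous Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many global maximizations are needed to compute a local solution of a continuous minimax problem in $n$ variables, rather than a stationary point. For unconstrained problems with bounded derivatives, a Lipschitz Hessian and a max function that is bounded below, we give an algorithm that finds a strict local solution of a problem within $O(\epsilon)$ of the given one in the $C^2$ norm. It uses $O(n\epsilon^{-4}\log(n/\epsilon))$ maximizations and assumes no convexity, concavity or nondegeneracy. If the perturbation may not depend on the maximizing variable, every randomized algorithm needs $2^{\Omega(\sqrt n)}$ oracle calls in the worst case, at a fixed accuracy. Without a bound on the Lipschitz constant of the Hessian, the same lower bound holds for general perturbations, even for strongly concave inner problems. Both lower bounds follow from a result in smooth minimization: bounds on a function and its first two derivatives do not suffice to escape saddle points with polynomially many queries.

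**Keywords** Continuous minimax algorithms · Semi-infinite programming · Second-order conditions · Oracle complexity

## 1 Formulation of the Problem

Rustem, Žaković and Parpas [1] study an algorithm for nonconvex continuous minimax that alternates descent on a merit function with semi-infinite programming steps, which supply new maximizers. Their descent analysis supposes that the relevant maximizers, at most $n+1$ in number, have been identified, and it ends with first-order conditions. A point that satisfies these conditions may be a saddle point or even a local maximizer of the worst-case cost. In this paper, we ask whether the same tools can deliver a local minimizer efficiently.

We consider

$$\min_{x\in\mathbb R^n}\Phi(x),\qquad \Phi(x)=\max_{y\in\mathbb R^m}f(x,y). \tag{1}$$

The constraints of [1] are omitted. A *maximization* is the computation of one global maximizer of $f(x,\cdot)$. Norms are Euclidean or spectral, and $\|h\|_{C^2}$ is the largest of the suprema of $|h|$, $\|\nabla h\|$ and $\|\nabla^2h\|$.

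**Definition 1.1** A point is an *$\epsilon$-local solution* of (1) if it is a strict local minimizer of

$$\Phi_h(x)=\sup_y\,\{f(x,y)+h(x,y)\}$$

for some $h\in C^2$ with $\|h\|_{C^2}\le\epsilon$. It is a *strong* $\epsilon$-local solution if $h$ can be chosen independent of $y$.

When there is no variable $y$, both notions reduce, up to a constant factor in $\epsilon$, to the usual conditions $\|\nabla\Phi\|\le\epsilon$ and $\nabla^2\Phi\succeq-\epsilon I$.

**Assumption A** The maximum in (1) is attained for every $x$. Moreover, $\|\nabla_xf\|\le1$, $\|\nabla^2f\|\le1$, and $\nabla^2f$ is 1-Lipschitz. The starting point satisfies $\Phi(x_0)-\inf\Phi\le\Delta$.

Other bounds on the derivatives are reduced to these by scaling $f$. We prove the following.

- Under Assumption A, an $O(\epsilon)$-local solution can be found with $O(n(1+\Delta\epsilon^{-4})\log(n/\epsilon))$ maximizations, independently of $m$ (Theorem 2.1).
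- Under the same assumption, a strong $\epsilon$-local solution requires $2^{\Omega(\sqrt n)}$ oracle calls in the worst case, for a fixed $\epsilon>0$. So does an $\epsilon$-local solution of a strongly concave problem whose second derivatives are bounded but whose third derivatives are unrestricted (Theorem 3.2).
- For smooth functions with $\|F\|_{C^2}\le1$, finding a point where $\nabla^2F\succeq-\epsilon I$ requires $2^{\Omega(\sqrt n)}$ queries, for a fixed $\epsilon>0$. If the Hessian is $L$-Lipschitz, with $L$ large, then $L^{2-\eta}$ queries are needed already in dimension $O(\log^2L)$. Here $\eta>0$ is arbitrary, and $\epsilon$ and the constants depend on $\eta$ (Theorem 3.1).

The lower bounds hold for randomized algorithms that may use derivatives of all orders.

Approximate stationary points of $\Phi$ can be found with $O(\epsilon^{-4})$ maximizations [2, 3]. The second-order guarantees known to us need more structure. Cubic regularization [4] needs a Lipschitz Hessian for the function being minimized, which holds for $\Phi$ when $f$ is sufficiently smooth and strongly concave in $y$ [5]. Local reduction methods assume nondegenerate maximizers [6]. Davis and Drusvyatskiy [7] show that proximal methods avoid active strict saddles, and that generic linear perturbations of semialgebraic weakly convex functions have no other saddles. The closest complexity result is that of Davis, Díaz and Drusvyatskiy [8]. It assumes that the Moreau envelope has a Lipschitz Hessian near its approximate stationary points. Theorem 2.1 makes no such assumption, at the price of perturbing the data. Local minimax points in the sense of [3, 9], where $y$ is also confined to a neighborhood, are a different notion.

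The lower bounds of [10, 11] use a dimension at least as large as the number of queries, so they do not exclude algorithms polynomial in $n$. The hardness results of [12, 13] concern exact local minimizers or exponentially small tolerances; see also [14] for constrained second-order points. Exponential query bounds are known for first-order points of general Lipschitz functions [15], and for minimax problems without a maximization oracle [16]. In our instances, approximate first-order points are easy to find.

We now describe the algorithm. Let $\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant, and put $\tau=\epsilon^4/(10n^2)$. We call $y$ *regular* at $x$ if

$$\nabla_yf(x,y)=0,\qquad \nabla^2_{yy}f(x,y)\preceq-8\epsilon I.$$

As in local reduction [6], a regular point continues to a branch of local maximizers when $x$ moves. The algorithm keeps a set $S=\{y_1,\dots,y_k\}$ of stationary points of $f(x,\cdot)$, with $k\le n+1$. Let $\varphi_i$ be the value of $f$ at the $i$th member, viewed as a function of $x$ along its branch. Put $\varphi^+=\max_i\varphi_i$ and $\varphi^-=\min_i\varphi_i$. The merit function is

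$$\Psi=(1+\epsilon)\tau\log\sum_ie^{\varphi_i/\tau}+\epsilon\tau\log\sum_ie^{-\varphi_i/\tau}. \tag{2}$$

It satisfies

$$0\le\Psi-\varphi^+-\epsilon(\varphi^+-\varphi^-)\le2\tau\log k. \tag{3}$$

The first term of (2) is the usual exponential smoothing of a maximum [17]. The second penalizes the spread of the values, so that no member of $S$ can fall far behind unless $\varphi^+$ decreases.

We also use the cutting plane method of Vaidya [18], in the following form. Suppose that each of its queries $d$ is answered by a half-space not containing $d$. Then the method terminates after $O(n\log(n/\epsilon))$ queries and polynomially many arithmetic operations. At termination, the intersection of $[-1,1]^n$ with the returned half-spaces contains no ball of radius $\epsilon$. Searching for a descent direction by cutting planes is an idea used in [19].

**Algorithm**

**Step 0:** *New cycle.* Compute a maximizer $y$ at the current point $x$. Set $\bar\Phi=\Phi(x)$ and $S=\{y\}$.

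**Step 1:** If $|S|=n+1$, or some member of $S$ is not regular, go to Step 4.

**Step 2:** *Descent on the merit function.* Starting from $x^0=x$, generate points $x^1,x^2,\dots$, and carry the members of $S$ along their branches. End at the first point $x^K$ where one of the following holds, tested in this order:

- (a) $\varphi^+\le\bar\Phi-\epsilon^4$;
- (b) some member of $S$ is not regular;
- (c) $\|\nabla\Psi\|\le\epsilon$ and $\nabla^2\Psi\succeq-\epsilon I$.

Each step has length $\tau^3$. Its direction is $-\nabla\Psi$ if $\|\nabla\Psi\|>\epsilon$. Otherwise, it is an eigenvector for the least eigenvalue of $\nabla^2\Psi$, signed so that the slope is nonpositive.

**Step 3:** *Semi-infinite programming step.* Let $e_j=\Phi(x^j)-\varphi^+(x^j)$, so that $e_0=0$. Compute $e_K$.

- If $e_K\le\tau$, set $x=x^K$. Go to Step 0 in case (a), go to Step 4 in case (b), and stop in case (c).
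- If $e_K>\tau$, find by bisection an index $j$ with $e_{j-1}\le\tau<e_j$. Set $x=x^j$, restore $S$ to its state at $x^j$, add a maximizer at $x^j$ to $S$, and go to Step 1.

**Step 4:** *First-order test.* Run the cutting plane method. If a query $d$ has $\|d\|>1$, separate it from the unit ball. Otherwise, compute a maximizer $y'$ at $x+\epsilon^3d$.

- If $\Phi(x+\epsilon^3d)\le\Phi(x)-4\epsilon^4$, move to $x+\epsilon^3d$ and go to Step 0.
- If not, return the half-space $\{d'\mid\langle\nabla_xf(x,y'),d'\rangle\le-5\epsilon\}$.

If the cutting plane method terminates, stop.

## 2 Convergence Results

Assumption A holds throughout this section, and $C$ denotes absolute constants. We first show that the steps are well defined and that each cycle makes progress. We then construct the perturbation for each of the two ways of stopping.

**Lemma 2.1** *Let $y$ be regular at $x$.*

(i) *The function $f(x,\cdot)$ has no other stationary point at distance less than $16\epsilon$ from $y$.*

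(ii) *For $\|x'-x\|\le\epsilon^2$, the function $f(x',\cdot)$ is $5\epsilon$-strongly concave on the ball $B(y,2\epsilon)$. Its maximizer $y(x')$ on this ball satisfies $\|y(x')-y\|\le\epsilon/5$.*

(iii) *On $B(x,\epsilon^2)$, the function $\varphi(x')=f(x',y(x'))$ satisfies $\|\nabla\varphi\|\le1$ and $-I\preceq\nabla^2\varphi\preceq\epsilon^{-1}I$. Its Hessian is $C\epsilon^{-3}$-Lipschitz.*

*Proof* Part (i) follows from

$$\langle\nabla_yf(x,y+v),v\rangle\le-8\epsilon\|v\|^2+\tfrac12\|v\|^3.$$

In (ii), the Hessian differs from its value at $(x,y)$ by at most $3\epsilon$. Strong concavity then gives $5\epsilon\|y(x')-y\|\le\|\nabla_yf(x',y)\|\le\epsilon^2$. In particular, $y(x')$ is stationary. By the implicit function theorem, $y(\cdot)$ is $(5\epsilon)^{-1}$-Lipschitz and

$$\nabla\varphi=\nabla_xf,\qquad\nabla^2\varphi=\nabla^2_{xx}f-\nabla^2_{xy}f\,(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f.$$

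These formulas give (iii). □

Thus the members of $S$ remain stationary and distinct in Step 2. A maximizer added in Step 3 is new, because its value exceeds $\varphi^+$.

**Lemma 2.2** *Each step in Step 2 decreases $\Psi$ by at least $\epsilon\tau^6/4$, and $K\le1+8\epsilon^3\tau^{-6}$. Whenever the algorithm enters Step 4 or stops in Step 3,*

$$\Phi(x)\le\bar\Phi+2\epsilon^4,\qquad f(x,y)\ge\Phi(x)-3\epsilon^3\quad\text{for all }y\in S. \tag{4}$$

*Proof* For $r\le3$, the $r$th derivative of (2) with respect to $(\varphi_i)$ is bounded by $C\tau^{1-r}$, as a multilinear form for the maximum norm. By Lemma 2.1, along a step we therefore have $\|\nabla^2\Psi\|\le C/\tau$, and $\nabla^2\Psi$ is $C\tau^{-2}$-Lipschitz. A gradient step gains at least $\epsilon\tau^3-C\tau^5$. An eigenvector step gains at least $\epsilon\tau^6/2-C\tau^7$. Both exceed $\epsilon\tau^6/4$.

A cycle begins with $\Psi=\bar\Phi$. Since $\Phi$ and the branches are 1-Lipschitz, the index found in Step 3 has $e_j\le\tau+2\tau^3\le2\tau$. Adding the maximizer raises $\varphi^+$ by $e_j$ and leaves $\varphi^-$ unchanged. By (3), it raises $\Psi$ by at most $4\tau+2\tau\log(n+1)\le6n\tau$. There are at most $n$ additions in a cycle. Hence, throughout the cycle,

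$$\varphi^++\epsilon(\varphi^+-\varphi^-)\le\Psi\le\bar\Phi+\epsilon^4. \tag{5}$$

Before the last point of Step 2, we have $\Psi\ge\varphi^+>\bar\Phi-\epsilon^4$. This gives the bound on $K$.

The inequality $\varphi^+>\bar\Phi-\epsilon^4$ holds in cases (b) and (c), because (a) is tested first. It also holds at every visit to Step 1. This is clear after Step 0, and after an addition the new value of $\varphi^+$ exceeds $\varphi^+(x^{j-1})-\tau^3+\tau$. In all these situations, (5) yields $\varphi^+-\varphi^-\le2\epsilon^3$. On entering Step 4 or stopping in Step 3, we also have $\Phi(x)\le\varphi^++\tau$. This proves (4). □

**Lemma 2.3** *Step 4 is well defined. If the algorithm stops there, the points $y'$ computed in that step satisfy*

$$f(x,y')\ge\Phi(x)-2\epsilon^3,\qquad \operatorname{dist}\big(0,\operatorname{conv}\{\nabla_xf(x,y')\}\big)\le12\epsilon.$$

*Proof* The first inequality follows from $\|\nabla_xf\|\le1$. If the decrease test fails, then $f(x+\epsilon^3d,y')-f(x,y')>-4\epsilon^4$. Therefore

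$$\langle\nabla_xf(x,y'),d\rangle>-4\epsilon-\epsilon^3/2>-5\epsilon,$$

and the returned half-space excludes $d$.

Suppose that the distance exceeds $12\epsilon$. Then some unit vector $d_*$ has $\langle\nabla_xf(x,y'),d_*\rangle\le-12\epsilon$ for all $y'$. The ball $B(d_*/2,\epsilon)$ lies in the unit ball and in every returned half-space, which is a contradiction. □

Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to one on the unit ball and zero outside the open ball of radius two. We use the same profile in every dimension, so that $\|\chi\|_{C^2}\le C$. Put $\chi_a(y)=\chi((y-a)/\epsilon)$. At the final point $x$, write

$$u(y)=f(x,y)-\Phi(x)\le0.$$

**Lemma 2.4** *If the algorithm stops in Step 3, then $x$ is a $C\epsilon$-local solution.*

*Proof* Let $G_i=\nabla\varphi_i(x)$ and $H_i=\nabla^2\varphi_i(x)$. Let $\beta$ and $\beta'$ be the probability vectors proportional to $e^{\varphi_i/\tau}$ and $e^{-\varphi_i/\tau}$. Put $\alp=(1+\epsilon)\beta-\epsilon\beta'$ and

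$$T=\{d\mid\langle G_i-G_1,d\rangle=0\text{ for all }i\}.$$

Then $\nabla\Psi=\sum\alpha_iG_i$. The Hessian of $\Psi$ is $\sum\alpha_iH_i$ plus multiples of the covariance matrices of the $G_i$ under $\beta$ and $\beta'$. These covariances vanish on $T$. Since $\|G_i\|\le1$ and $H_i\succeq-I$, condition (c) shows that $w=\sum\beta_iG_i$ satisfies

$$\|w\|\le2\epsilon,\qquad\sum_i\beta_i\langle H_id,d\rangle\ge-2\epsilon\|d\|^2\quad(d\in T). \tag{6}$$

Define

$$h(x+d,y)=\sum_i(\epsilon^3-u(y_i))\chi_{y_i}(y)+\chi(d)\big(2\epsilon\|d\|^2-\langle w,d\rangle\big).$$

The functions $\chi_{y_i}$ have disjoint supports by Lemma 2.1(i). So (4) and (6) give $\|h\|_{C^2}\le C\epsilon$. Each $y_i$ maximizes $u$ on $B(y_i,2\epsilon)$. Hence each $y_i$ is a global maximizer of $(f+h)(x,\cdot)$, with value $\Phi(x)+\epsilon^3$. Evaluating $f+h$ along the branches gives, for small $d$,

$$\Phi_h(x+d)-\Phi_h(x)\ge\max_i\Big\{\langle G_i-w,d\rangle+\tfrac12\langle H_id,d\rangle\Big\}+2\epsilon\|d\|^2+o(\|d\|^2). \tag{7}$$

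Suppose that the left side is nonpositive along a sequence of nonzero $d\to0$, with $d/\|d\|\to\bar d$. Then $\langle G_i-w,\bar d\rangle\le0$ for all $i$. The $\beta$-average of these numbers is zero and every $\beta_i$ is positive, so $\bar d\in T$. Now bound the maximum in (7) from below by the $\beta$-average, which cancels the linear terms. Dividing by $\|d\|^2$ and using (6), we obtain $0\ge\epsilon$, a contradiction. □

**Lemma 2.5** *If the algorithm stops in Step 4, then $x$ is a $C\epsilon$-local solution.*

*Proof* We choose a finite set of centers. If all members of $S$ are regular, start with these $n+1$ points. Otherwise, start with one member $a_0$ that is not regular. Add the points $y'$ of Lemma 2.3 one at a time, whenever their distance from all existing centers is at least $4\epsilon$. The open balls of radius $2\epsilon$ about the centers are disjoint, and $u\ge-3\epsilon^3$ at every center.

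We construct a function $b(y)$ supported in the closures of these balls. About a center $a$ other than $a_0$, take $b=A\chi_a$. By continuity, we can choose $A\in[0,4\epsilon^3]$ so that the maximum of $u+b$ on $B(a,2\epsilon)$ equals $\epsilon^3$. This maximum is attained in the open ball.

At $a_0$, if present, let $Q=\nabla^2u(a_0)$. Let $\mu>-8\epsilon$ be its largest eigenvalue, with unit eigenvector $\xi$. Since $\nabla u(a_0)=0$,

$$0\ge u(a_0+\epsilon\xi)\ge-3\epsilon^3+\mu\epsilon^2/2-\epsilon^3/6.$$

Thus $|\mu|\le8\epsilon$. On this ball, take $b=\chi_{a_0}(q-u)$, where

$$q(y)=\epsilon^3+\tfrac12\langle(Q-\mu I)(y-a_0),y-a_0\rangle.$$

By Taylor's theorem, the $j$th derivative of $q-u$ on the ball is at most $C\epsilon^{3-j}$, for $j=0,1,2$. Also, $u+b=(1-\chi_{a_0})u+\chi_{a_0}q\le\epsilon^3$, with equality at $a_0+t\xi$ for all $|t|\le\epsilon$.

In both cases, $\|b\|_{C^2}\le C\epsilon$. The function $u+b$ has at least $n+1$ global maximizers, including one within $6\epsilon$ of each $y'$. By Lemma 2.3, we can select distinct global maximizers $z_1,\dots,z_l$, with $l\ge n+1$, such that

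$$\operatorname{dist}\big(0,\operatorname{conv}\{\nabla_xf(x,z_i)\}\big)\le18\epsilon.$$

Choose a smooth, compactly supported map $v:\mathbb R^m\to\mathbb R^n$ such that the vectors $G_i=\nabla_xf(x,z_i)+v(z_i)$ affinely span $\mathbb R^n$. It can be taken arbitrarily small in $C^2$. The interior of $\operatorname{conv}\{G_i\}$ then contains a point $w$ with $\|w\|\le19\epsilon$. Put

$$h(x+d,y)=b(y)+\chi(d)\langle v(y)-w,d\rangle.$$

Then $\|h\|_{C^2}\le C\epsilon$. For some $\kappa>0$ and all $\|d\|\le1$,

$$\Phi_h(x+d)-\Phi_h(x)\ge\max_i\langle G_i-w,d\rangle-\tfrac12\|d\|^2\ge\kappa\|d\|-\tfrac12\|d\|^2.$$

So $x$ is a strict local minimizer of $\Phi_h$. □

**Theorem 2.1** *Under Assumption A, and for $\epsilon\le\epsilon_0$, the algorithm stops at a $C\epsilon$-local solution after at most*

$$Cn\,(1+\Delta\epsilon^{-4})\log(n/\epsilon)$$

*maximizations. The remaining work consists of evaluations of $f$, $\nabla f$ and $\nabla^2f$, elementary and matrix operations, and maximizations of strongly concave functions over balls. The number of these operations is polynomial in $n$, $m$, $1/\epsilon$ and $\Delta$.*

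*Proof* A return to Step 0 from Step 3 has $\Phi(x)\le\bar\Phi-\epsilon^4+\tau$. By (4), a return from Step 4 has $\Phi(x)\le\bar\Phi-2\epsilon^4$. So there are at most $1+2\Delta\epsilon^{-4}$ cycles.

A cycle executes Steps 2 and 3 at most $n$ times and Step 4 at most once. Step 2 uses no global maximization. By Lemma 2.2, it has polynomially many steps, so Step 3 uses $O(\log(n/\epsilon))$ maximizations. Step 4 uses $O(n\log(n/\epsilon))$. Lemmas 2.4 and 2.5 complete the proof. □

The next corollary shows that the algorithm avoids the strict saddle points of the classical theory, without any regularity being required elsewhere.

**Corollary 2.1** *Let $x_*$ be a limit of $\epsilon_l$-local solutions $x_l$, where $\epsilon_l\to0$. Suppose that $f(x_*,\cdot)$ has finitely many maximizers, each with negative definite Hessian, and that its supremum outside any neighborhood of them is less than $\Phi(x_*)$. Suppose also that the gradients $\nabla\varphi_i(x_*)$ of their branches are affinely independent. Then, for some probability vector $\beta$, we have $\sum\beta_i\nabla\varphi_i(x_*)=0$, and $\sum\beta_i\nabla^2\varphi_i(x_*)$ is positive semidefinite on the orthogonal complement of these gradients.*

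*Proof* Let $h_l$ be the perturbations. Near $x_*$ and for large $l$, the implicit function theorem gives $\Phi_{h_l}=\max_i\varphi_i^l$, where $\varphi_i^l\to\varphi_i$ in $C^2$. The problem $\min\{t\mid\varphi_i^l(x)\le t\text{ for all }i\}$ has linearly independent constraint gradients at $x_l$. Its second-order necessary conditions give multipliers whose weighted Hessian is positive semidefinite on the orthogonal complement of the differences $\nabla\varphi_i^l-\nabla\varphi_1^l$. By affine independence, these subspaces converge. We pass to the limit along a subsequence. □

**Remark 2.1** When the algorithm stops in Step 4, the information obtained about the unperturbed $\Phi$ is of first order only. The perturbation in Lemma 2.5 depends on $y$ in an essential way. The next section shows that no polynomial algorithm can avoid this dependence on the whole class.

## 3 Lower Bound Results

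We construct a smooth function that has a direction of negative curvature everywhere outside a hidden set. Progress in the coarser variables resets the finer ones, as in a counter or a Klee–Minty cube [20]. The information argument follows the randomized chains of [10].

Fix an integer $M\ge2$ and put $\lambda=(3M)^{-1/2}$. In this section, constants may depend on $M$. For an integer $D\ge1$, let $r=\lceil C_1D\rceil$, where $C_1$ is sufficiently large, and let $n=MDr$. Split $x\in\mathbb R^n$ into blocks $x_{\ell,i}\in\mathbb R^r$, with $1\le\ell\le D$ and $1\le i\le M$. We call $\ell$ the *level* of the block.

Choose $C^\infty$ functions $\gamma,s,\theta:\mathbb R\to[0,1]$ as follows.

- The function $\gamma$ has period one and mean at least $1/2$, and $\gamma''=-8$ wherever $\gamma>1/8$. It is obtained by rounding the corners of the periodic extension of $4t(1-t)$.
- The function $s$ is nonincreasing. It equals one on $(-\infty,1/8]$ and zero on $[1/4,\infty)$.
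- The function $\theta$ is nonincreasing. It satisfies $\theta'=-1$ on $[1/8,1/4]$ and vanishes on $[3/8,\infty)$.

Consider words $\sigma$ of length $|\sigma|\le D$ in the letters $1,\dots,M$. Give each nonempty word a shift $a_\sigma\in[0,1)^r$. If $\sigma$ has length $\ell$ and last letter $i$, put

$$Z_\sigma(x)=\frac1r\sum_{j=1}^r\gamma\big(\sqrt r\,\lambda^{-\ell}x_{\ell,i}^j-a_\sigma^j\big),\qquad s_\sigma=s(Z_\sigma).$$

Different words may read the same block, through different shifts. For $|\sigma|<D$, define a probability vector by

$$p_{\sigma i}=(1-s_{\sigma i})\prod_{j<i}s_{\sigma j}\quad(i<M),\qquad p_{\sigma M}=\prod_{j<M}s_{\sigma j}.$$

For $|\sigma|=D$, set $F_\sigma=0$ and $s_{\sigma M}=1$. For shorter words, define recursively

$$
\begin{aligned}
E_{\sigma i}&=\lambda^2F_{\sigma i}-s_{\sigma iM}(1-Z_{\sigma i})-2(i-1),\\
F_\sigma&=\sum_{i=1}^Mp_{\sigma i}E_{\sigma i}-\sum_{i=1}^M\theta(Z_{\sigma i}).
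\end{aligned}\tag{8}
$$

Let $F=F_\emptyset$. Induction from the longest words gives

$$-3M\le F_\sigma\le0,\qquad-2i\le E_{\sigma i}\le-2(i-1). \tag{9}$$

Let $P_\sigma$ be the product of $p_\nu$ over the nonempty prefixes $\nu$ of $\sigma$, including $\sigma$ itself. The $P_\sigma$ with $|\sigma|=\ell$ sum to one and depend only on levels up to $\ell$. Expanding (8), we obtain

$$F=\sum_{\ell=0}^{D-1}\lambda^{2\ell}\sum_{|\sigma|=\ell}P_\sigma U_\sigma, \tag{10}$$

$$U_\sigma=-\sum_{i=1}^M\Big\{p_{\sigma i}\big[s_{\sigma iM}(1-Z_{\sigma i})+2(i-1)\big]+\theta(Z_{\sigma i})\Big\}.$$

**Lemma 3.1** *For all shifts, the gradient of $F$ with respect to level $\ell$ has norm at most $C\lambda^\ell$. Moreover,*

$$\|F\|_{C^2}\le C,\qquad\|\nabla^3F\|\le C(4M)^{D/2}.$$

*Proof* For $|\sigma|=\ell$, the first three derivatives of $Z_\sigma$ are bounded by $C\lambda^{-\ell}$, $C\lambda^{-2\ell}$ and $C\sqrt r\,\lambda^{-3\ell}$.

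Differentiate (10) with respect to levels $j_1\le\dots\le j_k$, where $k\le3$. Since $U_\sigma$ depends only on levels $|\sigma|+1$ and $|\sigma|+2$, only terms with $\ell\ge j_k-2$ contribute. Bound the derivatives of $U_\sigma$ uniformly in $\sigma$, and then sum over the letters of $\sigma$ from last to first. At a level that is not differentiated, the factors $p_{\nu i}$ sum to one. Only the differentiated levels, at most three, contribute further constants. The resulting block of the derivative is therefore bounded by

$$C\lambda^{2j_k-j_1-\dots-j_k},$$

with an additional factor $\sqrt r$ when $k=3$.

For $k=1$, this is the asserted bound. For $k=2$, it is $C\lambda^{j_2-j_1}$. The matrix of block norms then has bounded row and column sums, so $\|\nabla^2F\|\le C$. For $k=3$, summing over the blocks gives $CD^3\sqrt r\,\lambda^{-D}\le C(4M)^{D/2}$. □

In the next lemma, $Z_M$ refers to the word with the single letter $M$.

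**Lemma 3.2** *If $Z_M(x)>1/8$, some diagonal entry of $\nabla^2F(x)$ is at most $-1$.*

*Proof* Start with $\sigma=\emptyset$. We maintain $P_\sigma=1$ and $Z_{\sigma M}>1/8$ at $x$. Let $i$ be the least letter with $Z_{\sigma i}>1/8$, so that $s_{\sigma j}=1$ for $j<i$. There are three cases.

1. If $Z_{\sigma i}\le1/4$, stop.
2. If $Z_{\sigma i}>1/4$ and $s_{\sigma iM}=1$, stop. Here $p_{\sigma i}=1$.
3. Otherwise, $p_{\sigma i}=1$, $|\sigma i|<D$ and $Z_{\sigma iM}>1/8$. Replace $\sigma$ by $\sigma i$ and repeat.

The procedure stops at some word $\sigma$, of length $\ell$, and some letter $i$. We now vary only the block $x_{\ell+1,i}$. This does not change the weights $P_\nu$ with $|\nu|=\ell$, which vanish for $\nu\ne\sigma$. By (8), up to an additive constant, $F$ equals

$$\lambda^{2\ell}\big[F_\sigma-\lambda^{-2}s_{\sigma M}(1-Z_\sigma)\big], \tag{11}$$

where the second term is absent if $\sigma=\emptyset$. The bracket depends on the block only through $Z_{\sigma i}$. Write it as $\Theta(Z_{\sigma i})$. By (9), $|\Theta''|\le C$.

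At $x$, the derivative $\Theta'$ is the sum of the following nonnegative terms.

- The term $-\theta'(Z_{\sigma i})$, which equals one in case 1.
- The term $p_{\sigma i}s_{\sigma iM}$, which equals one in case 2.
- If $i<M$, the term $s'(Z_{\sigma i})(\bar E-E_{\sigma i})$, where $\bar E$ is a convex combination of the $E_{\sigma j}$ with $j>i$. It is nonnegative by (9).
- If $i=M$ and $\sigma\ne\emptyset$, the term $-\lambda^{-2}s'(Z_{\sigma M})(1-Z_\sigma)$.

Hence $\Theta'\ge1$. Since $Z_{\sigma i}>1/8$, some coordinate of the block has $\gamma>1/8$, and so $\gamma''=-8$. By (11), the second derivative of $F$ in this coordinate is

$$\lambda^{-2}\big(\Theta'\gamma''+\Theta''(\gamma')^2/r\big)\le\lambda^{-2}(-8+C/r)\le-1,$$

provided that $C_1$ is large enough. □

Let $W$ be the open set of vectors whose component at level $\ell$ has norm less than $c_0\lambda^\ell$, for every $\ell$. Choose $c_0>0$ so small that a displacement in $W$ changes every $Z_\sigma$ by less than $1/16$. A *query* at $x$ returns the restriction of $F$ to $x+W$. In particular, it returns all derivatives at $x$.

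**Lemma 3.3** *For every randomized algorithm that makes fewer than $M^D$ queries, there is a choice of shifts for which its output $\hat x$ satisfies $Z_M(\hat x)>7/16$ with probability at least $9/10$.*

*Proof* List the nonempty words as $\nu_1,\dots,\nu_N$ in postorder. Thus, for each $\sigma$, the words beginning with $\sigma1$ come first, then those beginning with $\sigma2$, and so on, and $\sigma$ itself follows them. We have $M^D\le N\le2M^D$ and $\nu_N=M$.

Let $F^t$ be obtained from (10) by replacing $Z_{\nu_j}$ with the constant one for all $j>t$. It depends only on the first $t$ shifts. We claim that

$$Z_{\nu_j}(x)>7/16\ \text{ for all }j\ge t\quad\Longrightarrow\quad F=F^t\ \text{ on }x+W. \tag{12}$$

On this set, $s_{\nu_j}$ and $\theta(Z_{\nu_j})$ vanish for $j\ge t$, in both functions. Let $\nu=\nu_j$, with $j>t$. The only other occurrence of $Z_\nu$ in (10) is multiplied by $P_\nu s_{\nu M}$. This product contains the factor $s_{\nu_{j-1}}$, which is zero. Indeed, if $|\nu|<D$, the predecessor of $\nu$ is $\nu M$. If $|\nu|=D$, write $\nu=\sigma i1\cdots1$ with $i\ge2$, where the final string of ones may be empty. The predecessor is then the word $\sigma(i-1)$, and $s_{\sigma(i-1)}$ is a factor of $p_{\sigma i}$. This proves (12).

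Now draw all coordinates of all shifts independently and uniformly, and fix the random seed of the algorithm. We may assume that it makes exactly $N-1$ queries $x^1,\dots,x^{N-1}$, and we write $x^N$ for its output. Consider the run in which query $t$ is answered using $F^t$. In this run, $x^t$ depends only on the first $t-1$ shifts.

For $j\ge t$, and conditionally on these shifts, $Z_{\nu_j}(x^t)$ is an average of $r$ independent variables in $[0,1]$ with mean at least $1/2$. By Hoeffding's inequality, it is at most $7/16$ with probability at most $e^{-r/128}$. The probability that this happens for some pair $j\ge t$ is at most $N^2e^{-r/128}\le1/10$, when $C_1$ is large.

Outside this event, (12) shows that the run agrees with the true run, and $Z_M(x^N)>7/16$. Averaging over the seed and then selecting the shifts proves the lemma. □

**Theorem 3.1** *Consider randomized algorithms that receive the value and all derivatives of a function at each query point.*

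(i) *There is an absolute constant $c>0$ with the following property. For all large $n$ and every algorithm that makes at most $2^{c\sqrt n}$ queries, there is $F\in C^\infty(\mathbb R^n)$, with $\|F\|_{C^2}\le1$, such that the output $\hat x$ satisfies*

$$\lambda_{\min}(\nabla^2F(x))\le-c\qquad\text{for all }x\in B(\hat x,c) \tag{13}$$

*with probability at least $9/10$.*

(ii) *For every $\eta>0$, there are $c,C>0$ with the following property. If $L\ge C$ and $n\ge C\log^2L$, the same conclusion holds for every algorithm that makes at most $L^{2-\eta}$ queries, with a function whose Hessian is $L$-Lipschitz.*

*Proof* Divide the function constructed above by a large constant. By (9) and Lemma 3.1, we can arrange that

$$-1\le F\le0,\qquad\|F\|_{C^2}\le1,\qquad\nabla F(x)\in W\ \text{ for all }x. \tag{14}$$

The function $Z_M$ is $C$-Lipschitz. So Lemmas 3.2 and 3.3 give (13) for algorithms with fewer than $M^D$ queries. The construction uses $O(D^2)$ variables. Further variables, which neither enter $F$ nor are restricted in $W$, may be added.

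For (i), take $M=2$ and $D$ proportional to $\sqrt n$. For (ii), take the largest $D$ such that the bound $C(4M)^{D/2}$ of Lemma 3.1 is at most $L$. Then

$$M^D\ge c'L^{2\log M/\log(4M)},$$

where $c'>0$ depends only on $M$. This exceeds $L^{2-\eta}$ when first $M$ and then $L$ are large enough. □

Cubic regularization [4] finds an approximate second-order point of such a function with $O(L^2)$ queries, for $L\ge1$ and any fixed accuracy. Hence the exponent two in (ii) cannot be increased. Note also that (13) is unaffected by adding a linear function to $F$, so a generic linear perturbation does not remove the difficulty.

We now return to (1). An *oracle call* either performs a maximization at a chosen $x$, or names a scenario $y$. In both cases, it reveals the entire functions $f(\cdot,y')$ for $y'$ in an arbitrarily small neighborhood of the resulting $y$. All other computation is free. In particular, discrete minimax problems over the revealed scenarios may be solved globally.

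**Theorem 3.2** *There is an absolute constant $c>0$ with the following property. Let $n=m$ be large, and consider a randomized algorithm that makes at most $2^{c\sqrt n}$ oracle calls.*

(i) *There is a $C^\infty$ problem satisfying Assumption A, with $\Delta=1$, for which the output is at distance at least $c$ from every strong $c$-local solution, with probability at least $9/10$.*

(ii) *There is a $C^\infty$ problem of the form*

$$f(x,y)=\langle x,y\rangle-\|x\|^2-q(y),\qquad\tfrac13I\preceq\nabla^2q\preceq I,\qquad|\Phi|\le1,$$

*for which the output is at distance at least $c$ from every $c$-local solution, with probability at least $9/10$.*

*Proof* We use the functions $F$ in (14), with $M=2$. In each part, an oracle call will be simulated by one query to $F$ in the sense of Lemma 3.3, so that (13) applies.

(i) For a large number $R$, put $z=y/R$ and

$$f(x,y)=F(z)+\frac{\langle\nabla F(z),x-z\rangle-2\|x-z\|^2}{1+\|x-z\|^2}.$$

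With $v=x-z$, (14) gives

$$
\begin{aligned}
(1+\|v\|^2)\big(F(x)-f(x,y)\big)&=F(x)-F(z)-\langle\nabla F(z),v\rangle+\big(F(x)-F(z)+2\big)\|v\|^2\\
&\ge\tfrac12\|v\|^2.
\end{aligned}
$$

Thus $\Phi=F$, and the unique maximizer is $y=Rx$.

The maps $v/(1+\|v\|^2)$ and $\|v\|^2/(1+\|v\|^2)$ and their first three derivatives are bounded independently of $n$. So the first three derivatives of $f$ in $x$ are bounded by an absolute constant. Those involving $y$ tend to zero as $R\to\infty$, uniformly in the point and the shifts. Choose $R$ depending only on $n$, and divide $f$ by an absolute constant. Then Assumption A holds. An oracle call is simulated by a query at $x$ or at $y/R$.

At a strong $\epsilon$-local solution, we have $\nabla^2\Phi\succeq-\epsilon I$. The assertion follows from (13), after decreasing $c$.

(ii) Let $q$ be the convex conjugate of $F+\|\cdot\|^2$. Then $\Phi=F$. For $z=\nabla q(y)$, we have

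$$y=2z+\nabla F(z),\qquad\nabla^2q(y)=\big(2I+\nabla^2F(z)\big)^{-1}.$$

This gives the bounds on $\nabla^2q$. By (14), the unique solution $z$ of the first equation lies in $y/2+W$. So a query at $y/2$ determines $q$ near $y$. A maximization is simulated by a query at $x$.

Let $\|h\|_{C^2}\le\epsilon\le1/6$. Then $(f+h)(x,\cdot)$ is strongly concave. Its maximizer satisfies $z=x+\nabla_yh$, so $\|z-x\|\le\epsilon$. By the implicit function theorem,

$$
\begin{aligned}
\nabla^2\Phi_h(x)&=-2I+\nabla^2_{xx}h+(I+\nabla^2_{xy}h)(\nabla^2q-\nabla^2_{yy}h)^{-1}(I+\nabla^2_{yx}h)\\
&=\nabla^2F(z)+O(\epsilon).
\end{aligned}
$$

By (13), this matrix has a negative eigenvalue whenever $\epsilon$ and $\|x-\hat x\|$ are below a small absolute constant. Such a point $x$ is not a local minimizer of $\Phi_h$. □

The maximizers in (i) range over a very large set. This is permitted by Assumption A and has no effect on the bound in Theorem 2.1. Part (ii) uses no such rescaling.

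**Remark 3.1** At fixed accuracy, the complexity in Theorem 3.1(i) is at most $2^{O(n)}$, by the argument of Jensen's lemma [21]. Let $\|F\|_{C^2}\le1$ and $\epsilon\le1$. For $\|v\|\le\epsilon$, every minimizer of $F(x)+\frac12\epsilon^2\|x\|^2-\langle v,x\rangle$ satisfies

$$\|x\|\le4/\epsilon,\qquad\|\nabla F(x)\|\le5\epsilon,\qquad\nabla^2F(x)\succeq-\epsilon^2I.$$

The 2-Lipschitz map $x\mapsto\nabla F(x)+\epsilon^2x$ sends the set of these minimizers onto $B(0,\epsilon)$. They therefore fill at least a fraction $(\epsilon^2/8)^n$ of $B(0,4/\epsilon)$, and random sampling finds a point satisfying the displayed inequalities. We have not closed the gap between the exponents $\sqrt n$ and $n$.
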